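\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\head}[1]{\bigskip\begin{center}{\large\textbf{#1}}\end{center}}
\newcommand{\stm}[2]{\medskip\textbf{#1} {\itshape #2}\par\medskip}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large\textbf{A Kolmogorov--Arnold theorem for diffeomorphisms and the minimum width of neural networks of fixed depth}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We construct a smooth increasing sigmoid with the following property. For every $w\ge3$, networks with this activation, width $w$ and depth $O(w^6)$ approximate, uniformly on compact sets, all networks of width $w$ with arbitrary depth and arbitrary continuous monotone activations. Consequently, for monotone activations, fixing the depth does not change the minimum width for universal approximation. The proof combines the Kolmogorov--Arnold Representation Theorem (KART) with a new factorization theorem: for $d\ge3$, every smooth diffeomorphism of $\R^d$ coincides on any given compact set with a composition of affine maps and $O(d^4)$ diffeomorphisms, each changing one coordinate. The bounds on depth and on the number of factors both fail in dimension two.

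\head{Introduction}

There are two ways to keep a universal neural network small. One can fix a width close to the input dimension and let the depth grow with the accuracy \cite{Hanin,Johnson,Cai,Hwang}. Or one can use KART and a specially built activation, and fix the whole architecture at a much larger width \cite{Mai,GI,Yar,Zhang}. Ismailov \cite{Is} compared the two approaches. He conjectured that the minimum width for functions of $d>1$ variables is $2d+1$ at fixed depth, against $d+1$ for ReLU networks of unrestricted depth. The question behind this conjecture is whether a bound on the depth has to be paid for with width.

We show that it does not, if the bound may depend on the dimension. The central case is the one with no spare neurons at all. Deep networks of width $d$ with suitable monotone activations approximate all diffeomorphisms of $\R^d$ \cite{Duan,Hwang}, as do normalizing flows built from suitable coupling layers \cite{Teshima}. The known proofs follow an isotopy in small steps, so the number of layers depends on the diffeomorphism. In the plane this dependence is unavoidable, because a layer can contribute only a bounded amount of twisting. We prove that in every higher dimension it can be removed.

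\medskip
\noindent\textbf{Our contributions.}
\begin{itemize}
\item For $d\ge3$, every smooth diffeomorphism of $\R^d$ factors exactly, on compact sets, into affine maps and $O(d^4)$ maps that change one coordinate (Theorem 3). No such bound exists for $d=2$ (Theorem 4).
\item One invertible architecture of width $d\ge3$ and depth $O(d^6)$ approximates all these diffeomorphisms (Theorem 5).
\item Networks of any depth can be approximated at bounded depth. This costs no width for monotone activations and width at least three, and one neuron per layer for arbitrary continuous activations (Theorem 5).
\item For monotone activations, the minimum widths at fixed and at unrestricted depth agree for all input and output dimensions. For one output both equal $d+1$ (Corollary 1).
\end{itemize}
Our depth is independent of the target and of the accuracy, but it depends on the dimension. We make no claim about networks with exactly two hidden layers, or about the conjecture in \cite{Is} on the total number of neurons.

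\head{Remark 1: KART without extra width}

A network of \emph{depth} $L$ is a map $A_L\Sigma_LA_{L-1}\cdots\Sigma_1A_0$. Here the $A_k$ are affine, and each $\Sigma_k$ applies a continuous one-variable activation to every coordinate. Its \emph{width} is the largest dimension in which some $\Sigma_k$ acts. Activations may differ between neurons; in a \emph{$\sigma$-network} they all equal $\sigma$. Products of maps denote composition, smooth means $C^\infty$, and $C$ denotes absolute constants.

Let $\HH_L(d)$ be the set of maps $\R^d\to\R^d$ that are locally uniform limits of networks of width $d$ and depth $L$ with monotone activations. These sets are closed, increase with $L$, and satisfy $\HH_L\HH_{L'}\subset\HH_{L+L'}$. A monotone version of the construction in \cite[Theorem 4]{Is} and \cite{Mai} shows that one activation is enough.

\stm{Lemma 1.}{There is a smooth function $\sigma:\R\to(0,1)$, with $\sigma'>0$ and limits $0$ and $1$ at $\mp\infty$, such that every network with monotone activations is a locally uniform limit of $\sigma$-networks of the same architecture.}

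\textbf{Proof.} List the rational polynomials with positive derivative on $[0,1]$ as $p_1,p_2,\dots$. They are dense among the nondecreasing continuous functions on $[0,1]$. On $[2k,2k+1]$ put $\sigma(t)=a_kp_k(t-2k)+c_k$, with $a_k>0$ and $c_k$ chosen so that the range is $[1-2\cdot4^{-k},1-4^{-k}]$. Extend smoothly, with positive derivative and limit $0$ at $-\infty$. Every monotone continuous function on a compact interval is now a uniform limit of functions $a\sigma(bt-\theta)+c$. The constants are absorbed by the affine maps. \done

We fix this $\sigma$. We use KART in the following form.

\stm{Theorem 1.}{\emph{\cite{Kol,Lor,Sp}} For $n\ge2$ there are numbers $\lambda_q>0$ and nondecreasing continuous functions $h_p$ such that every $f\in C([0,1]^n)$ can be written, with a continuous $\Phi$, as
\[
f(x)=\sum_{p=1}^{2n+1}\Phi\Big(\sum_{q=1}^n\lambda_qh_p(x_q)\Big).
\]}

Write points of $\R^d$ as $x=(x',y)$ with $y=x_d$, and call the $y$-direction \emph{vertical}. A \emph{shear} is a map $(x',y)\mapsto(x',y+f(x'))$ with $f$ continuous.

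\stm{Lemma 2.}{For $d\ge2$, every shear belongs to $\HH_{8d-4}(d)$.}

\textbf{Proof.} Suppose first that $f(x')=\Phi(x_1)$ with $\Phi$ Lipschitz. For large $M$, the function $\phi(t)=\Phi(t)+Mt$ is an increasing homeomorphism. The chain
\[
(x_1,y)\mapsto(\phi(x_1),\,y-Mx_1)\mapsto(\phi(x_1),\,y+\Phi(x_1))\mapsto(x_1,\,y+\Phi(x_1))
\]
has depth two. By approximation, this settles $d=2$.

For $d\ge3$, apply Theorem 1 to $f$ on a large cube, after rescaling. Up to an arbitrarily small error, we may assume that $\Phi$ is Lipschitz and that the $h_p$ are increasing homeomorphisms of $\R$. The homeomorphism
\[
(x',y)\mapsto\Big(\sum_q\lambda_qh_p(x_q),\,h_p(x_2),\dots,h_p(x_{d-1}),\,y\Big)
\]
and its inverse have depth one. Conjugating the special shear above by it adds the $p$-th term to $y$, at depth four. There are $2d-1$ terms. \done

We will use Kolmogorov's shifted grids several times. For $\delta>0$ and $j=0,\dots,n$, let $\mathcal Q_j(\delta)$ be the family of closed cubes in $\R^n$ with centres in $\delta(\mathbb Z+\frac j{n+1})^n$ and side $\delta(1-\frac1{2n+2})$. The cubes of one family are disjoint. A coordinate of a point lies in a closed gap of at most one family, so the interiors of the cubes of all $n+1$ families cover $\R^n$.

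Call a smooth orientation-preserving diffeomorphism of $\R^d$ \emph{primitive} if it changes at most one coordinate.

\stm{Theorem 2.}{For $d\ge2$, every primitive map belongs to $\HH_{24d^2}(d)$.}

\textbf{Proof.} After permuting coordinates, the map is $(x',e_{x'}(y))$ with each $e_{x'}$ increasing. We approximate it on $[-R,R]^d$. Choose $T>R$ with $|e_{x'}(y)|<T$ for $x'\in[-2R,2R]^{d-1}$ and $|y|\le R$. For these $x'$, redefine $e_{x'}$ to be the identity for $|y|\ge T$ and affine on the two intervals $R\le|y|\le T$. Then $e_{x'}(y)$ and $e_{x'}^{-1}(y)$ are uniformly continuous in $(x',y)$.

Take the $d$ families $\mathcal Q_j(\delta)$ in $\R^{d-1}$, with $\delta<R$, and keep the cubes that meet $[-R,R]^{d-1}$. Let $\alpha_j$ be a partition of unity on that box, with $\alpha_j$ supported in the cubes of the $j$-th family. For $x'$ in such a cube with centre $c$, put
\[
E_j(x',y)=\big(x',\,e_c(e_c^{-1}(y)+2T\alpha_j(x'))\big),
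\]
and let $E_j$ be the identity elsewhere. If $c$ were replaced by $x'$, the product of these maps would telescope, and would send $(x',y-2T)$ to $(x',e_{x'}(y))$ for $(x',y)\in[-R,R]^d$. By uniform continuity, $E_{d-1}\cdots E_0(x',y-2T)$ therefore tends to our map uniformly on $[-R,R]^d$ as $\delta\to0$.

It remains to realize $E_j$. Let $a(x')$ be continuous, with the constant values $M,2M,\dots$ on the cubes of the $j$-th family, where $M>2T$. Define an increasing homeomorphism $\phi$ by $\phi(y)=e_c(y-a(c))+a(c)$ for $|y-a(c)|\le T$, and $\phi(y)=y$ outside these intervals. The map
\[
(x',y)\mapsto\big(x',\,\phi(\phi^{-1}(y+a(x'))+2T\alpha_j(x'))-a(x')\big)
\]
is the identity where $\alpha_j=0$, and it equals $E_j$ on any given compact set once $M$ is large. It consists of three shears and two activation layers. Hence $E_j\in\HH_{24d}$. \done

\head{Remark 2: Factorization of diffeomorphisms}

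Define the \emph{length} $|g|$ as the least number of primitive factors in a factorization of $g$ into primitive maps and invertible affine maps. Then $|gh|\le|g|+|h|$ and $|g^{-1}|=|g|$. Near a single point, every diffeomorphism agrees with a map of length at most $d$; this is a classical step in the proof of the change of variables formula \cite[Theorem 10.7]{Rudin}. Our main tool is a global version.

\stm{Theorem 3.}{Let $d\ge3$. For every smooth diffeomorphism $h$ of $\R^d$ and every compact set $K$, there is a diffeomorphism $g$ with $g=h$ on $K$ and $|g|\le Cd^4$.}

The idea is to bring a distant copy of $K$ into position along the images under $h$ of vertical lines. We do this in $d$ batches of thin tubes, so that only curves have to be straightened. The first step is the displacement trick from the theory of diffeomorphism groups \cite{And,BIP}. There, conjugating by an arbitrary diffeomorphism is free. Here the main work is to bound its cost.

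Three standard facts will be used.

\smallskip
(a) \emph{If $k$ is smooth and $\|Dk-I\|\le1/2$ everywhere, then $|k|\le d$.} Indeed, the maps $k^{(i)}=(k_1,\dots,k_i,x_{i+1},\dots,x_d)$ satisfy the same bound, so they are orientation-preserving diffeomorphisms. Each $k^{(i)}(k^{(i-1)})^{-1}$ is primitive.

(b) \emph{A smooth isotopy of embeddings of a compact manifold that keeps certain coordinates fixed extends to a compactly supported isotopy of $\R^d$ that keeps them fixed.} Extend the other components of the velocity field and integrate.

(c) \emph{If a diffeomorphism $P$ is the identity outside a set $E$, and diffeomorphisms $g,h$ agree on $E$, then $hPh^{-1}=gPg^{-1}$.}
\smallskip

We first conjugate maps that move points only a short distance. Their derivatives may be arbitrarily large.

\stm{Lemma 3.}{Let $h$ be a smooth diffeomorphism of $\R^d$ and $K$ a compact set. There is $\eta>0$ with the following property. If $s$ is the time-one map of a smooth field $v(x)\partial_i$ supported in $K$, all of whose orbits have length at most $\eta$, then $|hsh^{-1}|\le(d+1)(6d+1)$.}

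\textbf{Proof.} For small $\rho$, let $U_j$ be the union of the interiors of those cubes $Q_c\in\mathcal Q_j(\rho)$ in $\R^d$ that meet $h(K)$, where $c$ denotes the centre. We construct $g_j$, with $|g_j|\le3d$, such that $g_jh$ sends every segment in $h^{-1}(U_j)$ parallel to $\partial_i$ to a vertical segment. It is the composition of three maps.

First put $k_c(x)=c+Dh(h^{-1}c)(h^{-1}x-h^{-1}c)$. Enlarge the cubes $Q_c$ by a fixed factor to disjoint cubes $Q_c^+$. On $Q_c^+$ we have $k_c(x)-x=O(\rho^2)$ and $Dk_c-I=O(\rho)$. Cutoffs with gradient $O(1/\rho)$ give a map $k$ that equals $k_c$ on each $Q_c$, equals the identity outside the $Q_c^+$, and satisfies $\|Dk-I\|=O(\rho)$. Fix $\rho$ so that (a) applies. Then $|k|\le d$ and $k(Q_c)\subset Q_c^+$. Since $kh$ is affine on $h^{-1}(Q_c)$, it sends our segments there to segments parallel to a single vector $V_c\ne0$.

Second, shrink each $Q_c^+$ by the homothety with centre $c$ and small ratio $\lambda$. The cubes belong to a product grid, so a coordinatewise diffeomorphism does this. It has length at most $d$.

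Third, change linear coordinates so that the centres have distinct heights and no $V_c$ is horizontal. Choose a smooth $b:\R\to\R^{d-1}$, affine near each of these heights, such that $(x',y)\mapsto(x'+b(y),y)$ makes $V_c$ vertical near $c$. This map has length at most $d-1$. For small $\lambda$ we obtain $g_j$.

Now take a smooth partition of unity $\alpha_0,\dots,\alpha_d$ on $K$, with $\alpha_j$ compactly supported in $h^{-1}(U_j)$. Choose $\eta$ so that the closed $\eta$-neighbourhood of each support still lies in $h^{-1}(U_j)$. Let $s_j$ be the time-one map of $(\alpha_0+\dots+\alpha_j)v\partial_i$. Put $s_{-1}=\mathrm{id}$ and $p_j=s_js_{j-1}^{-1}$, so that $s=p_d\cdots p_0$.

The map $p_j$ preserves every orbit of $v\partial_i$, and it is the identity on orbits that miss the support of $\alpha_j$. The remaining orbits are points or segments in $h^{-1}(U_j)$. Hence $g_jhp_jh^{-1}g_j^{-1}$ is primitive, and $|hp_jh^{-1}|\le6d+1$. \done

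Below, $J\subset\R$ is a finite union of disjoint nondegenerate compact intervals. The next lemma undoes any amount of twisting around an axis, by an explicit form of the belt trick.

\stm{Lemma 4.}{Let $d\ge3$, and let $r$ be a smooth orientation-preserving diffeomorphism that fixes $\{0\}\times J$ pointwise. Then $r$ agrees near $\{0\}\times J$ with a map of length at most $Cd^2$.}

\textbf{Proof.} For $y\in J$ we have
\[
Dr(0,y)=\begin{pmatrix}A(y)&0\\ b(y)&1\end{pmatrix},\qquad \det A(y)>0.
\]
Call $A$ the normal derivative; it is multiplicative under composition. Extend $A$ to a smooth path of matrices with positive determinant on one compact interval containing $J$. We first realize it by a map of length at most $Cd^2$ that fixes this part of the axis.

If $A(y)$ is triangular with positive diagonal, use $(A(y)x',y)$, extended to all $y$. Its length is at most $d-1$.

Suppose next that $A(y)$ is the rotation through $\psi(y)$ in one coordinate plane, with complex coordinate $z$. Put $\theta=(\pi-\psi)/2$ and $p(y)=e^{y+i\theta(y)}$. The plane curve $p$ is embedded, since $|p|$ increases. Using a tubular neighbourhood, choose a smooth $\phi:\mathbb C\to\R$ such that, on our interval, $\phi(p(y))=y$ and $d\phi_{p(y)}(v)=\operatorname{Re}(v/p'(y))$. Apply in turn
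\begin{align*}
(z,y)&\mapsto(z+p(y),y), & (z,y)&\mapsto(z,2\phi(z)-y),\\
(z,y)&\mapsto(z-p(y),y), & (z,y)&\mapsto(\bar z,y).
\end{align*}
The composition has length at most five and fixes our part of the axis. Its normal derivative is
\[
v\mapsto\overline{v-2p'\operatorname{Re}(v/p')}=-v\,\overline{p'}/p'.
\]
This is the rotation through $\psi-\alpha$, where $\alpha=2\arctan\theta'\in(-\pi,\pi)$. The remaining rotation through $\alpha$ costs three primitive maps, because it equals
\[
\begin{pmatrix}1&-\tan\frac\alpha2\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\ \sin\alpha&1\end{pmatrix}
\begin{pmatrix}1&-\tan\frac\alpha2\\0&1\end{pmatrix}.
\]

Now let $A$ be general. After a generic constant rotation, the first two entries of its first column never vanish together, since these are two equations in one parameter. Smooth rotations in the planes $(1,2),(1,3),\dots$ turn that column into a positive multiple of the first basis vector. Repeat with the lower block. This writes $A$ as a product of constant rotations, at most $d^2$ variable plane rotations, and a triangular matrix with positive diagonal. So $A$ can be realized, and we may assume $A=I$.

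Extend $b$ with compact support, and let $\chi$ be a cutoff equal to one near $0$. For small $\varepsilon$, the map $(x',\,y+\chi(x'/\varepsilon)\,b(y)x')$ is primitive, and it has the same derivative as $r$ along $\{0\}\times J$. So we may assume $Dr=I$ there. In the $\varepsilon$-neighbourhood of this set, $r(x)-x=O(\varepsilon^2)$ and $Dr-I=O(\varepsilon)$. Cut off $r(x)-x$ within this neighbourhood and apply (a). \done

Say that a smooth embedding $\gamma:J\to\R^d$ can be \emph{straightened in $N$ steps} if $g\gamma(t)=(0,t)$ on $J$ for some $g$ with $|g|\le N$.

\stm{Lemma 5.}{Let $d\ge3$, and let $h$ be a smooth compactly supported diffeomorphism. Suppose that $\gamma$ and $h\gamma$ can be straightened in $N$ steps whenever $\gamma(J)$ is a union of vertical segments. Then $h$ agrees on any compact set $K$ with a map of length at most $C(dN+d^4)$.}

\textbf{Proof.} Let $[-R,R]^d$ contain $K$ and the support of $h$. Take $\eta$ from Lemma 3 for the cube $[-7R,7R]^d$, and fix $\delta<\min(\eta,R)$. Keep the cubes of the $d$ families $\mathcal Q_j(\delta)$ in $\R^{d-1}$ that meet $[-R,R]^{d-1}$. Let $\alpha_j$ be a subordinate smooth partition of unity on that box.

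Let $\beta$ be a cutoff supported in $[-5R,5R]$ and equal to one on $[-4R,4R]$. Let $P_j$ be the time-one map of $3R\,\alpha_j(x')\beta(y)\partial_y$; it is primitive. Put $\tau(x',y)=(x',y-3R)$. Then $P_{d-1}\cdots P_0\tau$ is the identity on $K$, and $h$ is the identity on $\tau(K)$. Therefore
\[
h=(hP_{d-1}h^{-1})\cdots(hP_0h^{-1})\,\tau\quad\text{on }K.\eqno(1)
\]

Fix $j$. The map $P_j$ is supported in the union $E$ of the tubes $Q\times[-5R,5R]$ over the kept cubes of the $j$-th family. By (1) and (c), it suffices to find $g$ with $g=h$ on $E$ and $|g|\le2N+Cd^3$.

Let $\gamma$ parametrize the axes of these tubes, and let $g_1,g_2$ straighten $\gamma,h\gamma$. Composing $g_2$ with a reflection if necessary, we can apply Lemma 4 to $g_2hg_1^{-1}$. Hence $h$ agrees on a neighbourhood $W$ of the axes with a map $g_0$ of length at most $2N+Cd^2$.

Finally, we squeeze the tubes into $W$. Let $\chi$ be a cutoff supported in $[-7R,7R]^d$ and equal to one on $[-6R,6R]^d$. For $i<d$, let $s_i$ be the time-one map of
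\[
-T\chi(x)\sin\big(2\pi(x_i/\delta-j/d)\big)\,\partial_i.
\]
Inside a tube, this field attracts $x_i$ to its value on the axis. So $S=s_1\cdots s_{d-1}$ maps $E$ into $W$ for large $T$. Whatever $T$ is, all orbits have length at most $\delta/2$. Lemma 3 therefore gives $|hSh^{-1}|\le Cd^3$. The map $g=(hS^{-1}h^{-1})\,g_0S$ equals $h$ on $E$ and has the required length. \done

Curves are easy to straighten when they have an embedded projection.

\smallskip
(d) \emph{If the first $d-1$ coordinates of $\gamma$ form an embedding, then $\gamma$ can be straightened in $d$ steps.} Deform the last coordinate linearly to $t$, and then each of the others to zero. These are isotopies of embeddings, so by (b) each is realized by a primitive map.
\smallskip

\textbf{Proof of Theorem 3.} After composing with an affine map, we have $h(0)=0$ and $Dh(0)=I$. Then $h(sx)/s$, $0\le s\le1$, is a smooth isotopy from the identity to $h$. Cutting off its velocity field far from the trajectories of $K$, we may assume that $h$ is compactly supported.

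Let $d\ge4$. The chord and tangent directions of an embedded curve form a null set in $S^{d-1}$, so the projection along a generic direction is an embedding. By (d), Lemma 5 applies with $N=d$. For $d=3$, it applies by Lemma 6 below. \done

\head{Remark 3: Dimensions three and two}

In $\R^3$ the projections of a curve have crossings, which a primitive map in the direction of projection cannot switch. We get around this by first applying Lemma 5 to a special class of maps. Call a diffeomorphism \emph{level-preserving} if it does not change $x_1$.

\stm{Lemma 6.}{Every smooth embedding $\gamma:J\to\R^3$ can be straightened in $C$ steps.}

\textbf{Proof.} \emph{Step 1: level-preserving maps.} Suppose that the first coordinate of an embedded curve is locally constant. Adding $\varepsilon t$ to it, with $\varepsilon$ growing from zero to a small positive value, is an isotopy of embeddings. Afterwards this coordinate alone is an embedding. By (b) and (d), such a curve can be straightened in four steps.

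This applies to unions of vertical segments and to their images under level-preserving maps. By Lemma 5, every smooth compactly supported level-preserving diffeomorphism agrees on any compact set with a map of length at most $C$.

\emph{Step 2: an expanding zigzag.} By general position we can join the components of $\gamma$, so let $J$ be an interval. Choose linear coordinates in which the projection $p=(\gamma_2,\gamma_3)$ is an immersion with finitely many double points, none at an endpoint. Partition $J$ by points $t_0<\dots<t_n$ so that each parameter of a double point is interior to its own subinterval.

Take $R>\max|\gamma_1|$. Choose a smooth function $\zeta$ that agrees with $\gamma_1$ at those parameters, has no critical points other than $t_1,\dots,t_{n-1}$, and satisfies
\[
\zeta(t_k)=(-1)^k(R+k).\eqno(2)
\]
Linear interpolation from $\gamma$ to $(\zeta,p)$ is an isotopy of embeddings, so one primitive map realizes it.

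\emph{Step 3: untangling within levels.} Put $q(t)=(0,t)$. We claim that a compactly supported level-preserving diffeomorphism takes $(\zeta,p)$ to $(\zeta,q)$. Together with Step 1 and (d), this proves the lemma. Such diffeomorphisms form a group, so we may use any number of them.

We arrange, by downward induction on $k$, that $p=q$ on $[t_k-\varepsilon,t_n]\cap J$ for some $\varepsilon>0$. For $k=n$, use linear interpolation near $t_n$ and (b).

Suppose this holds for some $k\ge1$, with $\varepsilon<t_k-t_{k-1}$. Put $t^*=t_k-\varepsilon/2$ and $I=\zeta([t_{k-1},t^*])$. By (2), the part of the curve with $t>t^*$ that lies in the slab $I\times\R^2$ consists of disjoint smooth graphs over all of $I$. Apply isotopy extension in the plane, with $x_1$ as time. This gives level-preserving coordinates on the slab in which these graphs are $I\times Z$ for a finite set $Z$.

In these coordinates, $p$ and $q$ restricted to $[t_{k-1}-\varepsilon',t^*]\cap J$, with $\varepsilon'$ small, are paths in $\R^2\setminus Z$ that agree near $t^*$. Retracting both along themselves gives a smooth homotopy $p_s$ between them in $\R^2\setminus Z$, fixed near $t^*$. If $k>1$, the plane path $s\mapsto p_s'(t_{k-1})$ has nonzero endpoints. After a small perturbation of the homotopy, this path avoids the origin. Then all $p_s$ are injective immersions on a fixed neighbourhood of $t_{k-1}$.

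Return to the original coordinates, and keep the curve fixed for $t\ge t^*$. After decreasing $\varepsilon'$, we have an isotopy of embeddings of $[t_{k-1}-\varepsilon',t_n]\cap J$. Indeed, the moving part misses the later graphs. Two of its own points can have the same level only if both are close to $t_{k-1}$, where $p_s$ is injective. Extend this isotopy by (b) and apply it to the whole curve. This gives the assertion for $k-1$, and $k=0$ is the claim. \done

In the plane there is an obstruction.

\stm{Theorem 4.}{For every $L$, some smooth compactly supported diffeomorphism of $\R^2$ belongs to $\bigcup_{L'}\HH_{L'}(2)$ but not to $\HH_L(2)$. In particular, Theorem 3 fails for $d=2$.}

\textbf{Proof.} Identify $\R^2$ with $\mathbb C$. Put $h_M(z)=ze^{iM\chi(|z|)}$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. This map is the $N$-th iterate of $h_{M/N}$, which satisfies (a) for large $N$. By Theorem 2, it belongs to some $\HH_{L'}(2)$.

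Suppose $h_M\in\HH_L(2)$. Then a network $g$ of depth $L$, with invertible affine maps and increasing homeomorphisms as activations, satisfies $|g-h_M|<1/2$ on $\{|z|\le2\}$. As $t$ runs over $[1,2]$, the net change of $\arg(g(t)-g(0))$ is at least $M-\pi$ in absolute value.

Follow this chord through the network. At the input its net rotation is zero. An affine map preserves any bound of the form $k\pi$ with $k$ an integer, since it preserves opposite directions. An activation layer preserves the signs of both coordinates of the chord, so it adds at most $\pi$. Thus $M\le(L+1)\pi$, which is false for large $M$. The last assertion follows from Theorem 2. \done

\head{Remark 4: Minimum width at fixed depth}

We now return to networks. The activation $\sigma$ is the sigmoid of Lemma 1.

\stm{Theorem 5.}{Let $w\ge3$. Each of the following maps is a locally uniform limit of $\sigma$-networks of width $w$ and depth at most $Cw^6$:
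\begin{itemize}
\item[(i)] every smooth diffeomorphism of $\R^w$;
\item[(ii)] every network $\R^n\to\R^m$ of width at most $w$, of any depth, with continuous monotone activations;
\item[(iii)] every network $\R^n\to\R^m$ of width at most $w-1$, of any depth, with arbitrary continuous activations.
\end{itemize}
For $w=2$, assertions (i) and (ii) are false for every bound on the depth.}

\textbf{Proof.} Assertion (i) follows from Theorem 3, Theorem 2 and Lemma 1. The weight matrices can be perturbed to invertible ones, so the approximating networks may be taken injective.

For (ii), pad all hidden layers to width $w$. Perturb the square weight matrices to invertible ones, and the activations to smooth diffeomorphisms of $\R$. This shows that the network is a locally uniform limit of maps $AhB$, where $A,B$ are affine and $h$ is a smooth diffeomorphism of $\R^w$. Now apply (i).

For (iii), we may assume that the activations are smooth, and apply them one neuron at a time. Add a coordinate $u$, initially zero. The maps $(t,u)\mapsto(\phi(t)+u,\varepsilon t)$ are diffeomorphisms. As $\varepsilon\to0$ they converge to a map that sends $(t,0)$ to $(\phi(t),0)$. So the network is again a limit of maps $AhB$.

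The last assertion follows from Theorem 4. \done

Let $w_\infty(n,m)$ be the least width at which networks with continuous monotone activations and unrestricted depth are dense in $C([0,1]^n,\R^m)$. Let $w_{\mathrm{fix}}(n,m)$ be the least width at which this holds for one continuous monotone activation and one depth.

\stm{Corollary 1.}{For all $n,m\ge1$ we have $w_{\mathrm{fix}}(n,m)=w_\infty(n,m)$, and $\sigma$ attains this width. In particular, $w_{\mathrm{fix}}(d,1)=d+1$.}

\textbf{Proof.} Clearly $w_{\mathrm{fix}}\ge w_\infty$. Also $w_\infty\ge n+1$, by Johnson's argument \cite{Johnson}. Namely, an output of a network of width $n$ is a limit of coordinates of diffeomorphisms of $\R^n$. These have no local maxima, so they cannot approximate a function with a strict interior maximum.

For $m=1$, the value $f(x)$ is the last coordinate of a shear of $\R^{n+1}$ evaluated at $(x,0)$. Lemmas 1 and 2 give $w_{\mathrm{fix}}\le n+1$.

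For $m\ge2$ we have $w_\infty\ge3$, so Theorem 5(ii) applies. Only $n=1$ needs comment. There, the first two outputs of a network of width two form a limit of injective plane curves. Such curves cannot approximate a transversal self-crossing (compare \cite{Kim}). \done

\textbf{Comparison with related results.} The scalar case of Corollary 1 needs only the elementary Lemma 2, with depth $8d+4$. It already shows that the width $2d+1$ conjectured in \cite{Is} is not minimal when the fixed depth may depend on $d$. For several outputs, the minimum width involves difficult topology \cite{Hwang,Chu}. Corollary 1 holds without knowing its value.

Factorizations of diffeomorphisms into simple maps, with a number of factors that depends on the diffeomorphism, appear in \cite{AC,Teshima}. A bounded number of coupling layers is known to suffice for linear maps and for approximating distributions \cite{KMR}. Vaserstein \cite{Vas} proved a bounded factorization theorem for real matrices depending on parameters, where size two is likewise exceptional. Theorem 3 can be viewed as a nonlinear analogue. Storing local data in an activation and combining it through a partition of unity, as in Theorem 2, follows an idea used in \cite{Yar}.

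In the table, depth is the number of hidden layers, and neurons with different thresholds are counted separately. As noted in \cite{Cheng}, the classical KART constructions then have on the order of $d^2$ neurons.

\begin{center}\small
\begin{tabular}{lllll}
\textbf{Targets}&\textbf{Activation}&\textbf{Width}&\textbf{Depth}&\textbf{Reference}\\\hline
$C([0,1]^d,\R)$&ReLU&$d+1$&unbounded&\cite{Hanin}\\
Diffeomorphisms&leaky ReLU&$d$&unbounded&\cite{Duan,Hwang}\\
$C([0,1]^d,\R)$&smooth&$O(d^2)$&$2$&\cite{Mai,GI,Is}\\
$C([0,1]^d,\R)$&continuous&$36d(2d+1)$&$11$&\cite{Zhang}\\
$C([0,1]^d,\R)$&discontinuous&$d$&$2$&\cite{Cheng}\\\hline
$C([0,1]^d,\R)$&$\sigma$&$d+1$&$8d+4$&Lemma 2\\
$C([0,1]^n,\R^m)$&$\sigma$&$w_\infty(n,m)$&$O(w_\infty^6)$&Corollary 1\\
Diffeomorphisms, $d\ge3$&$\sigma$&$d$&$O(d^6)$&Theorem 5\\\hline
\end{tabular}
\end{center}

\head{Conclusion}

KART expresses any continuous function through a bounded number of one-variable functions, at the price of a wider intermediate layer. We have shown that in dimension $d\ge3$, a bounded number of increasing one-variable functions and affine maps approximates any diffeomorphism without leaving $\R^d$. As a result, every uniform approximation theorem for deep networks with monotone activations and width at least three has a fixed-depth counterpart at the same width. We do not know the optimal depth, or whether the extra neuron in Theorem 5(iii) can be saved by using a nonmonotone activation.

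\medskip
\noindent\textbf{Practical relevance.} The sigmoid $\sigma$ is an existence device, and we give no bounds on the weights. Theorem 3 does not involve it. That theorem says that, in dimension at least three, a normalizing flow with linear mixing and unrestricted monotone one-coordinate layers needs neither padding nor a number of layers that grows with the target.

\end{document}
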